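# Biases Alone Make Neural Collapse Globally Optimal in Deep ResNets and Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Súkeník, Lampert and Mondelli proved that the global optima of regularized ResNets and transformers with LayerNorm approach those of an unconstrained features model as the depth grows. Their proof carries each sample along a curve in many small steps and estimates the cost of the weights involved. We give a short proof in which all MLP weight matrices are zero. The biases, which are not penalized, act together with LayerNorm as central projections of a sphere, and these suffice to arrange the samples. The argument also yields more. With $n$ distinct samples, the two problems have exactly the same optimal value from depth $n+\lceil\log_2(n+1)\rceil+1$ onwards. This holds at every width $d\ge3$, with one or two linear layers per block, and at every regularization strength.

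## 1 Introduction

Papyan, Han and Donoho [2] observed that trained classifiers tend to share one last-layer geometry, called neural collapse (NC). The features of each class coincide (NC1), the class means form a regular simplex (NC2), and the rows of the classifier point along these means (NC3). Most explanations of NC use the unconstrained features model (UFM), which treats the features as free variables [3, 4]. This leaves open whether an actual network, whose features depend on data and on penalized weights, has the same optima.

Súkeník, Lampert and Mondelli [1] answered this question for ResNets and transformers with LayerNorm. Their main theorem says that, for any continuous non-negative loss, the end-to-end optima converge with depth to the optima of a generalized UFM. The proof chooses curves subject to five conditions on curvature, length and separation. It then builds two families of rank-one ReLU layers and bounds their progress and their cost. For transformers, it also balances the size of the attention weights against the depth.

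We replace this construction with one observation. A block with zero weights acts on the LayerNorm sphere as $x\mapsto (x-p)/|x-p|$, where $p$ is set by the bias and costs nothing. If $p$ is very close to a sample $z$, then the direction from $p$ to $z$ decides where $z$ goes, and it hardly affects any other sample. So one block makes one sample free. Our contributions are as follows.

- We give a self-contained proof of the main theorem of [1] that needs no curves, margins, step sizes or convergence rates.
- The reduction becomes exact at an explicit finite depth. The required width drops to $3$, from $4$ for ResNets and from $2V+2$ for transformers with vocabulary size $V$.
- The same proof covers two linear layers per block. It includes the case of constant regularization, which was left open in [1].

## 2 Related work

**Neural collapse with and without the UFM.** Optimality of NC in versions of the UFM is known for the cross entropy (CE) loss [4, 5, 6] and the mean squared error (MSE) loss [7]. End-to-end guarantees for networks ending in several linear layers are given in [8].

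The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep three of its ideas: comparing the two optimal values through an explicit network, treating the samples one at a time, and separating contexts by weak uniform attention over a multiscale positional code. We do not use its central mechanism, which also appears in [9], namely that splitting a residual map over many layers lowers its cost.

**Expressivity of normalization and biases.** Ni et al. [10] show that affine maps alternating with LayerNorm can classify $n$ samples with width $3$ and depth $O(n)$. The idea of fitting data with the nonlinearity of LayerNorm is theirs, and our ResNet embedding starts from a generic projection to a line, as theirs does. Their construction uses linear projections between the normalizations, whereas we allow only translations. Tuning only normalization parameters or biases on top of frozen random weights is studied in [11, 12]. Our sphere maps belong to a family whose dynamics is studied in [13]. For interpolation by residual networks from the viewpoint of control theory, see [14, 15].

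## 3 Preliminaries

**Notation.** Let $d\ge3$ and $E=\{x\in\mathbb R^d:\mathbf 1^Tx=0\}$. We equip $E$ with the inner product $\langle x,y\rangle=x^Ty/d$ and its norm $|\cdot|$. The unit sphere $S$ of $E$ then consists of the mean-zero vectors of Euclidean length $\sqrt d$. LayerNorm is $\operatorname{LN}(x)=\Pi x/|\Pi x|$, where $\Pi$ is the orthogonal projection onto $E$. It acts on matrices column by column. We consider only parameters for which every LayerNorm is defined on the training data. The ReLU is denoted by $\sigma$.

There are $N$ training samples, with labels $Y\in\mathbb R^{K\times N}$. For a ResNet, a sample is a vector in $\mathbb R^{d_0}$. For a transformer, a sample is a position $t\le C$ in an input sequence of length $C$, identified with its context $(v_1,\dots,v_t)\in\{1,\dots,V\}^t$. We write $n\le N$ for the number of distinct samples.

**ResNets and transformers.** We use the architectures of [1, Section 3], grouping each LayerNorm with the operation before it. An *MLP block* is a map $x\mapsto\operatorname{LN}(x+F_l(x))$, where
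$$F_l(x)=\sigma(W_lx+b_l)\qquad\text{or}\qquad F_l(x)=W_{l,2}\,\sigma(W_{l,1}x+b_{l,1})+b_{l,2}.$$
We call these the single-layer and double-layer cases.

**Definition 3.1.** A ResNet of depth $L$ applies the embedding $x\mapsto\operatorname{LN}(W_0x+b_0)$ and then $L-1$ MLP blocks.

**Definition 3.2.** A transformer of depth $L$ embeds a one-hot sequence $Z_0\in\mathbb R^{V\times C}$ as $\operatorname{LN}(W_eZ_0+W_p)$. It then applies, $L$ times and with separate parameters each time, an attention layer
$$Z\mapsto\operatorname{LN}\big(Z+W_{VO}ZA(Z)\big)$$
followed by an MLP block on each column. Column $t$ of $A(Z)$ is the softmax of $z_s^TW_{QK}z_t/\sqrt d$ over $s\le t$, and is zero for $s>t$. The attention matrices are either parameters themselves or are factored as $W_{VO}=W_OW_V$ and $W_{QK}=W_K^TW_Q$.

In both cases, $H_\theta\in\mathbb R^{d\times N}$ denotes the resulting features of the training samples. The output is $WH_\theta$, where the last layer $W\in\mathbb R^{K\times d}$ is part of the parameters $\theta$. Given a continuous loss $\mathcal L\ge0$, the training objective is
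$$\mathcal L_L(\theta)=\mathcal L(WH_\theta,Y)+\frac\lambda2\|W\|_F^2+\frac\mu2R(\theta).\tag{1}$$
Here $\lambda>0$ is fixed, $\mu\ge0$ may depend on $L$, and $R(\theta)$ is the sum of the squared Frobenius norms of the MLP and attention weight matrices. As in [1], biases and embeddings are not penalized. Let $\mathcal L_L^*$ be the infimum of (1), and let $\tilde{\mathcal M}_L$ be the set of pairs $(W,H_\theta)$ given by its global minimizers.

**Generalized unconstrained features model (GUFM).**

**Definition 3.3.** A pair $(W,H)$ is *feasible* if all columns of $H$ lie in $S$ and identical samples have identical columns. The GUFM minimizes
$$\mathcal L_{\rm GUFM}(W,H)=\mathcal L(WH,Y)+\frac\lambda2\|W\|_F^2$$
over feasible pairs. Its infimum is $\mathcal L^*_{\rm GUFM}$ and its set of minimizers is $\mathcal M_0^{\rm GUFM}$.

Put $\operatorname{distmax}(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$, with value $0$ when $A$ is empty. The main theorem of [1, Section 4.2] states that
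$$\limsup_{L\to\infty}\ \operatorname{distmax}\big(\tilde{\mathcal M}_L\setminus\mathcal M_0^{\rm GUFM},\ \mathcal M_0^{\rm GUFM}\big)=0.\tag{2}$$
It assumes single-layer blocks, $\mu=\lambda$, $\mathcal L^*_{\rm GUFM}>0$, and $d\ge4$ for ResNets or $d\ge2V+2$ for transformers. A second theorem [1, Section 4.3] gives (2) for double-layer blocks when $\mu=o(1/\log L)$.

## 4 Main results

### 4.1 Analysis of blocks with zero weights

For $p\in E$, define
$$T_p(x)=\frac{x-p}{|x-p|},\qquad x\in S\setminus\{p\}.$$
An MLP block with zero weight matrices can compute any $T_p$. In the single-layer case take $b_l=\|p\|_\infty\mathbf 1-p$. This vector has non-negative entries, so the ReLU fixes it, and LayerNorm removes the multiple of $\mathbf 1$. In the double-layer case take $b_{l,2}=-p$.

We need two elementary facts.

**(a)** If $|p|<1$, then $T_p$ maps $S$ onto $S$, because every ray from $p$ meets $S$.

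**(b)** If $z\in S$, then $T_z$ halves the angle to $-z$, and it is a diffeomorphism from $S\setminus\{z\}$ onto the open hemisphere centered at $-z$.

Fact (b) is the inscribed angle theorem. Write $x=-z\cos\alpha+e\sin\alpha$ with $0\le\alpha<\pi$ and a unit vector $e\perp z$. Then
$$x-z=2\cos\tfrac\alpha2\,\big(-z\cos\tfrac\alpha2+e\sin\tfrac\alpha2\big),$$
and the inverse of $T_z$ is $u\mapsto z-2\langle z,u\rangle u$.

**Lemma 4.1.** *Let $x_1,\dots,x_n\in S$ be distinct. Let $\mathcal A_m\subset S^n$ be the closure of the set of tuples $(Tx_1,\dots,Tx_n)$, where $T$ ranges over compositions of $m$ maps $T_p$ with $p\in E\setminus S$. If $m\ge n+\lceil\log_2(n+1)\rceil$, then for all $h_1,\dots,h_n\in S$ there is an orthogonal map $Q$ of $E$ such that $(Qh_1,\dots,Qh_n)\in\mathcal A_m$.*

*Proof.* For $p\notin S$ the map $T_p$ is continuous on $S$, so applying it to every coordinate sends $\mathcal A_k$ into $\mathcal A_{k+1}$. Taking $p=0$ shows that $\mathcal A_k\subset\mathcal A_{k+1}$.

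*Step 1: each block frees one point.* We show that, for $0\le k\le n$, there are a non-empty open set $U\subset S$ and distinct points $z_{k+1},\dots,z_n$ such that
$$U^k\times\{(z_{k+1},\dots,z_n)\}\subset\mathcal A_k.$$
For $k=0$, take $U=S$ and $z_i=x_i$. Suppose the claim holds for some $k<n$, and put $z=z_{k+1}$. Take any $y_1,\dots,y_k\in U\setminus\{z\}$ and any $u\in S$, and let $p=z-\varepsilon u$. A line meets $S$ at most twice, so $p\notin S$ for all small $\varepsilon>0$.

We have $T_p(z)=u$, while $T_p(y)\to T_z(y)$ as $\varepsilon\downarrow0$ for every $y\neq z$. Since $\mathcal A_{k+1}$ is closed,
$$(T_zy_1,\dots,T_zy_k,\ u,\ T_zz_{k+2},\dots,T_zz_n)\in\mathcal A_{k+1}.$$
By (b), the last $n-k-1$ points are distinct and the set $T_z(U\setminus\{z\})$ is open. This set is non-empty because $S$ has no isolated points when $d\ge3$. Taking it as the new $U$ completes the induction.

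*Step 2: each further block halves the excluded cap.* We now have $U^n\subset\mathcal A_n$. Fix $c\in U$, and let $B_j$ be the open cap of angular radius $\pi/2^j$ centered at $-c$. We construct compact sets $D_j\subset B_j$ such that
$$(S\setminus D_j)^n\subset\mathcal A_{n+j}.\tag{3}$$
Start with $D_0=S\setminus U$. Given $D_j$, note that $c\notin D_j$, so $T_p\to T_c$ uniformly on $D_j$ as $p\to c$. By (b), $T_c(D_j)$ is a compact subset of the open cap $B_{j+1}$. Hence $D_{j+1}:=T_p(D_j)$ lies in $B_{j+1}$ for some $p$ with $|p|<1$. By (a), $S\setminus D_{j+1}\subset T_p(S\setminus D_j)$, which gives (3) for $j+1$.

Finally, let $j=\lceil\log_2(n+1)\rceil$. The open caps of radius $\pi/2^j$ around $n+1$ equally spaced points of a great circle are disjoint, so one of them contains no $h_i$. Choose $Q$ sending its center to $-c$. Then no $Qh_i$ lies in $B_j$, and (3) applies. ∎

The depth in Lemma 4.1 does not depend on how close the points $x_i$ are to each other. It is therefore enough to make the samples distinct, by however little.

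**Lemma 4.2.** *Let $\delta>0$. The embedding, and for transformers the first attention layer, can be chosen so that they contribute at most $\delta$ to $R(\theta)$ and distinct samples enter the first MLP block as distinct points of $S$.*

*Proof.* Fix orthonormal $a_1,a_2\in E$. The map $\psi(\rho)=\operatorname{LN}(a_1+\rho a_2)$ is injective on $\mathbb R$. For a ResNet, choose $w$ that is not orthogonal to any difference of two distinct samples. Then $W_0=a_2w^T$ and $b_0=a_1$ send $x$ to $\psi(w^Tx)$, at no cost.

For a transformer, embed token $v$ as $va_2$ and position $s$ as $a_1+q_sa_2$. After LayerNorm, token $v$ at position $s$ becomes $\psi(v+q_s)$. Its $a_2$-coordinate is $\phi(v+q_s)$, where $\phi(\rho)=\rho/\sqrt{1+\rho^2}$ increases strictly to $1$. We choose integers $q_1=0$ and $q_t\ge q_{t-1}+V$ so that each of the functions
$$\Sigma_t(v_1,\dots,v_t)=\sum_{s\le t}\phi(v_s+q_s)$$
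is injective. This is clear for $t=1$. For $t>1$, take $q_t$ so large that $1-\phi(q_t)$ is smaller than every gap between distinct values of $\Sigma_{t-1}$. Then $\Sigma_t$ determines $\Sigma_{t-1}$, hence $v_1,\dots,v_{t-1}$, and then $v_t$.

Set the query and key matrices to zero, so that attention is uniform over the context. Let $P$ be the orthogonal projection onto $\mathbb Ra_2$, and take $W_{VO}=\gamma P$ or $W_O=W_V=\sqrt\gamma P$. The cost is $\gamma^2$ or $2\gamma$. The attention layer sends the context $(v_1,\dots,v_t)$ to
$$\operatorname{LN}\Big(\psi(\rho)+\frac\gamma t\,\Sigma_t\,a_2\Big)=\psi\Big(\rho+\frac\gamma t\sqrt{1+\rho^2}\;\Sigma_t\Big),\qquad\rho=v_t+q_t.$$
For all small $\gamma>0$, the second summand on the right lies in $(0,1)$ for each of the finitely many contexts. The integer part of the argument of $\psi$ is then $\rho$, which determines $t$. The fractional part then determines $\Sigma_t$, and hence the context. ∎

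### 4.2 Deep architectures reduce to the GUFM at finite depth

**Theorem 4.3.** *Consider a ResNet or a transformer of width $d\ge3$, with single-layer or double-layer blocks. Let $\mathcal L\ge0$ be continuous, $\lambda>0$ and $\mu\ge0$. For every $L\ge L_0:=n+\lceil\log_2(n+1)\rceil+1$,*
$$\mathcal L_L^*=\mathcal L^*_{\rm GUFM}.\tag{4}$$
*Moreover:*

1. *$\tilde{\mathcal M}_L\subset\mathcal M_0^{\rm GUFM}$ for every $L\ge L_0$. In particular, (2) holds.*
2. *If $\theta_j$ are networks of depths $L_j\ge L_0$ with $\mathcal L_{L_j}(\theta_j)-\mathcal L^*_{L_j}\to0$, then the distance from their pairs $(W,H_{\theta_j})$ to $\mathcal M_0^{\rm GUFM}$ tends to $0$.*

Part 1 contains both theorems of [1]. Part 2 is informative even when the infimum in (1) is not attained.

*Proof.* A feature is an output of LayerNorm and depends only on its sample, which for transformers follows from the causal mask. So $(W,H_\theta)$ is always feasible, and
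$$\mathcal L^*_{\rm GUFM}\le\mathcal L_{\rm GUFM}(W,H_\theta)\le\mathcal L_L(\theta).\tag{5}$$

Conversely, fix a feasible pair $(W,H)$ and $\delta>0$. Start the network as in Lemma 4.2, and set all other attention matrices and all MLP weight matrices to zero. Then $R(\theta)\le\delta$, and the later attention layers act as the identity. There are at least $L-1$ MLP blocks, and each can compute any $T_p$.

Apply Lemma 4.1 to the $n$ distinct samples, with their columns of $H$ as targets. It gives an orthogonal map $Q$, which we extend to $\mathbb R^d$ by $Q\mathbf 1=\mathbf 1$, such that suitable biases bring $H_\theta$ arbitrarily close to $QH$. Take $WQ^T$ as the last layer. By continuity of the loss,
$$\mathcal L_L^*\le\mathcal L_{\rm GUFM}(WQ^T,QH)+\frac{\mu\delta}2=\mathcal L_{\rm GUFM}(W,H)+\frac{\mu\delta}2.$$
Since $\delta$ and $(W,H)$ are arbitrary, this and (5) prove (4).

If $\theta$ is a global minimizer, then the two ends of (5) agree by (4), which proves part 1. In part 2, (4) and (5) show that the GUFM objective of the pairs tends to $\mathcal L^*_{\rm GUFM}$. The pairs are bounded because $\mathcal L\ge0$ and $\lambda>0$. Each of their limit points is feasible and, by continuity, lies in $\mathcal M_0^{\rm GUFM}$. This proves part 2. ∎

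The proof of the main theorem is now complete. To deduce neural collapse, one solves the GUFM for the loss at hand. We do so for the averaged CE loss and for the MSE loss $\frac1{2N}\|WH-Y\|_F^2$.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that the labels are one-hot, that the $K\ge2$ classes have equal size, and that identical samples have the same label. For CE, let $d\ge K$ and $J=I_K-\frac1K\mathbf 1\mathbf 1^T$. For MSE, let $d\ge K+1$ and $J=I_K$. Then there are $\alpha,\beta>0$ such that every pair in $\mathcal M_0^{\rm GUFM}$, and hence every pair in $\tilde{\mathcal M}_L$ for $L\ge L_0$, satisfies*
$$H=\alpha W^TY,\qquad WW^T=\beta J.$$

The first identity gives NC1 and NC3. The second gives NC2, in its simplex form for CE and its orthogonal form for MSE. The conditions on $d$ say exactly that these configurations fit in $E$. The computation is in Appendix A. We close this section with four remarks.

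**Existence of minimizers.** Let $\mu>0$ and $L\ge L_0$. By (4), every global minimizer has $R(\theta)=0$. For ResNets, minimizers exist and $\tilde{\mathcal M}_L=\mathcal M_0^{\rm GUFM}$ (Proposition A.1). For transformers, $R(\theta)=0$ makes each feature depend only on the current token and its position. So, in the setting of Corollary 4.4, no minimizer exists if two samples of different classes share both. For such data, (2) concerns an empty set, and part 2 of Theorem 4.3 is the meaningful statement.

**Double-layer blocks.** An informal argument in [1, Appendix C] suggests that double-layer blocks need $\mu\to0$ to approach collapse. It bounds the motion of the features by the norms of the weight matrices and leaves out the biases. Theorem 4.3 shows that, once the unpenalized biases of the model are counted, no condition on $\mu$ is needed. We make no claim about blocks without biases.

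**Output bias.** The architectures in [1] are displayed with a bias in the last layer. The GUFM and the proof there omit it, and we have done the same. If an output bias is added to both problems, then (4) and part 1 hold with the same proof.

**Scope.** We use three features of the setting in which (2) is stated: biases are not penalized, LayerNorm acts on the residual stream, and LayerNorm has no stabilizing constant. Our argument does not cover the pre-LN variants discussed in [1, Appendix B], for which the small-step construction remains the appropriate tool. Our networks also normalize very short vectors, and we do not claim that gradient descent finds them.

## 5 Conclusion

The reduction of deep ResNets and transformers to unconstrained features follows from the geometry of central projections. One block per sample frees the samples within an open set, and logarithmically many further blocks enlarge that set until it holds a rotated copy of any target. These blocks carry no penalty, so the reduction is exact at finite depth. A natural next question is how quickly the two optimal values approach each other when the biases are penalized as well.

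## Appendix A: Deferred proofs

Nothing in this appendix is used in the proof of Theorem 4.3.

*Proof of Corollary 4.4.* The description of the GUFM optima is known, see [1, Section 4.1] and [4–7]. For completeness, we derive it by a standard convexity argument.

Let $r=\operatorname{rank}J\le d-1$. The gradient of $\mathcal L(\cdot,Y)$ at $tJY$ is $-g(t)JY/N$, where $g(t)=K/(e^t+K-1)$ for CE and $g(t)=1-t$ for MSE. Since $g$ is continuous and decreasing with $g(0)=1$, there is $t>0$ with $\lambda rt=d\,g(t)$. Put $\kappa=g(t)/(\lambda K)>0$.

Let $(W,H)$ be feasible, and let $M=\frac KNHY^T$ be its matrix of class means. The loss lies above its tangent plane at $tJY$. Hence, for a constant $c_0$ independent of $(W,H)$,
$$\begin{aligned}
\mathcal L_{\rm GUFM}(W,H)&\ge c_0-\lambda\kappa\operatorname{tr}(JWM)+\frac\lambda2\|W\|_F^2\\
&=c_0+\frac\lambda2\|W-\kappa JM^T\|_F^2-\frac{\lambda\kappa^2}2\|MJ\|_F^2\ \ge\ c_0-\frac{\lambda\kappa^2}2Kd.
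\end{aligned}$$
The last step uses $\|MJ\|_F^2\le\|M\|_F^2\le Kd$.

This bound is attained. Since $r\le\dim E$, there is a matrix $M$ with columns in $E$ and $M^TM=(Kd/r)J$. Its columns lie in $S$, and $MJ=M$. The pair $H=MY$, $W=\kappa M^T$ is feasible and satisfies $WH=tJY$, so both inequalities are equalities.

Every minimizer therefore gives equality throughout. From $\|M\|_F^2=Kd$, each class mean lies on $S$, which forces $H=MY$. We also get $MJ=M$ and $W=\kappa JM^T=\kappa M^T$. The columns of $WH$ thus lie in the range of $J$, on which the loss of each sample is strictly convex. Equality in the tangent bound then forces $WH=tJY$, that is, $WM=tJ$. Hence $H=\kappa^{-1}W^TY$ and $WW^T=\kappa tJ$. ∎

**Proposition A.1.** *For ResNets in the setting of Theorem 4.3, $\tilde{\mathcal M}_L=\mathcal M_0^{\rm GUFM}\neq\emptyset$ for every $L\ge L_0$.*

*Proof.* The GUFM objective is continuous with compact sublevel sets, so it has a minimizer. Let $(W,H)$ be any minimizer. By Theorem 4.3, it suffices to realize $H$ exactly with $R(\theta)=0$.

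Take the points $x_i$ from Lemma 4.2, which cost nothing for ResNets, and run the proof of Lemma 4.1 with the corresponding columns $h_i$ of $H$ as targets. It is enough to realize $QH$, because applying $Q^T$ to the embedding and to all centers $p$ then realizes $H$. Step 2 provides a fixed composition of maps $T_p$ under which the image of $U$ contains every $Qh_i$. So we only need to reach a given $y\in U^n$ exactly with $n$ blocks. Any remaining blocks are set to $T_0$.

Let $c_1,\dots,c_n$ be the successive points $z$ used in Step 1. By the construction of $U$, there is $u^0\in S^n$ with
$$y_k=T_{c_n}\circ\dots\circ T_{c_{k+1}}(u_k^0),\qquad k=1,\dots,n,$$
where no map is applied to its own center. For $(\varepsilon,u)\in\mathbb R\times S^n$ near $(0,u^0)$, set $x_i^{(0)}=x_i$ and, for $k=1,\dots,n$,
$$p_k=x_k^{(k-1)}-\varepsilon u_k,\qquad x_k^{(k)}=u_k,\qquad x_i^{(k)}=T_{p_k}\big(x_i^{(k-1)}\big)\quad(i\ne k).$$
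At $(0,u^0)$ we have $p_k=c_k$, and no denominator vanishes. So $\Phi(\varepsilon,u)=x^{(n)}$ is smooth near this point, and $\Phi(0,u^0)=y$.

The $k$-th component of $\Phi(0,u)$ is $T_{c_n}\circ\dots\circ T_{c_{k+1}}(u_k)$, so $\Phi(0,\cdot)$ is a local diffeomorphism by (b). By the implicit function theorem, $\Phi(\varepsilon,u)=y$ has a solution with $\varepsilon>0$. For this solution $T_{p_k}(x_k^{(k-1)})=u_k$, so the recursion is exactly the action of the blocks $T_{p_1},\dots,T_{p_n}$ on the samples. ∎
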